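# Beyond Local Surjectivity: On Quadratic Approximation and Traps in Quantum Control Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search is very successful at designing control fields for closed quantum systems. Rabitz, Hsieh and Rosenthal proposed in 2004 that the reason is the absence of *traps*, that is, of local maxima that are not global. Their argument linearizes the propagator and needs the linearization to be onto. In every single-field system with $N\ge3$ levels this fails at some controls, and to our knowledge the absence of traps in this model has been proved only for $N=2$.

We prove that generic systems are trap-free in every dimension. For an open set of full measure of Hamiltonian pairs $(H_0,V)$, and for all sufficiently long durations, every local maximum of a state-transfer, observable or gate objective is global. The proof adapts an idea of Bai and Lee from wide neural networks: signs attached to many weak perturbations cancel the linear Taylor term and leave the quadratic term in charge. We also show that genericity cannot be replaced by controllability, by giving a controllable four-level system that has traps at every large duration.

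## 1 Introduction

Steering a quantum system with a shaped field is a basic task in chemistry, magnetic resonance and quantum computing. The field is usually found by gradient ascent on a non-concave objective, and this works far better than one would expect.

The standard explanation is the trap-free hypothesis of Rabitz et al. (2004). The usual objectives have no spurious local maxima as functions of the final propagator $U_T$. If the derivative of the map $u\mapsto U_T(u)$ is onto at a control $u$, then $u$ cannot be a trap either. This assumption is called *local surjectivity*.

The explanation is incomplete, because local surjectivity does not hold everywhere. For $N\ge3$ it fails at every constant control, whatever the system and the duration. Some of these *singular* controls are known to be traps (de Fouquieres and Schirmer, 2013). Whether a typical system, given enough time, has any traps has remained in dispute (Pechen and Tannor, 2011; Russell et al., 2017; Zhdanov, 2018).

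We settle this question by going one order further in the expansion

$$
\log\big(U_T(u)^{-1}U_T(u+v)\big)=\underbrace{\int_0^T v(t)B_t\,dt}_{L(v)}+\underbrace{\frac12\iint_{s<t}v(t)v(s)[B_t,B_s]\,ds\,dt}_{Q(v)}+O(\|v\|_1^3).\tag{1}
$$

Here $B_t$ is the control generator in the interaction picture.

Our starting point is an observation of Bai and Lee (2020). In a network with $m$ neurons, attaching signs to the weight displacements suppresses the linear term and preserves the quadratic one. Testing the Hessian along such directions then shows that the landscape is benign, up to errors that vanish with $m$. In quantum control, time windows can play the role of neurons. We place weak signed pulses in many windows, so that $L$ cancels and $Q$ takes a sign of our choice.

We obtain three results.

- Under an algebraic condition on the system, the map $u\mapsto U_T(u)$ is open at **every** control once $T$ exceeds a threshold depending only on the system. Such a system has no traps (Sections 3 and 4).
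- The condition holds for almost every Hermitian pair, and for almost every real symmetric pair, in every dimension. This proves the trap-free hypothesis for generic systems (Section 5).
- Controllability and a long duration do not suffice. One fixed controllable system has a gate objective with a trap for each large $T$ (Section 6).

### 1.1 Prior work

**Trap-free landscapes.** Wu et al. (2012) studied singular controls and reported numerical evidence that they are not traps. Pechen and Il'in (2012, 2014) proved that two-level systems are trap-free for long durations. This is the closest earlier theorem, and it uses the fact that a qubit has only one singular control. Russell et al. (2017) argued by parametric transversality that almost all landscapes are trap-free. Their argument rests on a transversality hypothesis and was disputed by Zhdanov (2018).

**Examples of traps.** Pechen and Tannor (2011) found non-optimal critical points with semidefinite Hessian, and Volkov and Pechen (2023) found analogues of higher order. De Fouquieres and Schirmer (2013) constructed true traps for suitably matched systems, targets and durations. Our example also uses constant controls, but it keeps the system fixed as $T\to\infty$.

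**Second-order controllability.** We use the transformation of Goh (1966) and the index criterion for openness (Agrachev and Sarychev, 1996; Agrachev and Sachkov, 2004). Producing a commutator from a closed loop is classical. Quadratic terms have been used to recover directions missed by the linearization at a particular reference trajectory (Coron and Crépeau, 2004; Beauchard and Morancey, 2014). We need one duration that works along all trajectories, including those with unbounded controls.

**Generic singular trajectories.** Chitour et al. (2008) describe the singular trajectories of generic smooth vector fields. Their perturbations leave the finite-dimensional family of Schrödinger equations, so their results do not apply here. We use a degeneration argument and a transcendence theorem of Ax (1971).

## 2 Preliminaries

**Problem setup.** Let $H_0$ and $V$ be Hermitian $N\times N$ matrices, with $N\ge2$. Their traces affect only a global phase, so we remove them and set $A=-iH_0$ and $B=-iV$. These lie in $\mathfrak g=\mathfrak{su}(N)$. A control is any real function $u\in L^1[0,T]$, and its propagator solves

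$$
\dot U_t=(A+u(t)B)\,U_t,\qquad U_0=I.\tag{2}
$$

The system is *controllable* if $A$ and $B$ generate $\mathfrak g$.

**Objectives and traps.** We maximize $J(u)=\Phi(U_T(u))$. The *standard objectives* are

$$
\Phi(U)=\operatorname{tr}(U\rho U^*O)\qquad\text{and}\qquad\Phi(U)=|\operatorname{tr}(G^*U)|^2,
$$

where $\rho$ is a density matrix, $O$ is Hermitian and $G$ is unitary. The first includes state transfer, and the second is gate fidelity.

We call $u$ a *local maximum* if $J(u+v)\le J(u)$ whenever $\|v\|_\infty$ is small enough. This covers local maxima in every $L^q$ norm. A *trap* is a local maximum that is not global. The map $U_T$ is *open at $u$* if $\{U_T(u+v):\|v\|_\infty<\eta\}$ is a neighborhood of $U_T(u)$ in $SU(N)$ for every $\eta>0$.

### 2.1 Notation

Let $n=N^2-1$. On $\mathfrak g$ we use the inner product $\langle X,Y\rangle=-\operatorname{tr}(XY)$ and its norm $|X|$. We write $\operatorname{ad}_BX=[B,X]$ and

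$$
C=[B,A],\qquad X_t=U_t^{-1}XU_t,\qquad\omega_p(X,Y)=\langle p,[X,Y]\rangle .
$$

By (2), $\dot B_t=C_t$ and $\dot C_t=-[A,C]_t-u(t)[B,C]_t$. Let $\Lambda\ge1$ be an upper bound on $|B|$, $|C|$ and $|[A,C]|+|[B,C]|$. The curves $B_t$ and $C_t$ then have norm at most $\Lambda$ and speed at most $\Lambda(1+|u(t)|)$.

A subspace $W$ of a Lie algebra is *deficient* if $W+[W,W]$ is not the whole algebra. Deficiency is preserved by passing to subspaces and by extending scalars. It is expressed by the vanishing of minors, so it is a Zariski closed condition on each Grassmannian.

## 3 Escaping the linearization via signs

The matrix $Z_t=U_t(u)^{-1}U_t(u+v)$ solves $\dot Z_t=v(t)B_tZ_t$, and (1) is its Magnus expansion. The map $L$ fails to be onto exactly when there is a *costate*: a unit vector $p\in\mathfrak g$ with $\langle p,B_t\rangle=0$ for all $t$. For a constant control $c$, the diagonal of $B_t$ in an eigenbasis of $H_0+cV$ does not move. Hence $L$ has corank at least $N-2$ there.

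In the direction of a costate, the leading term is $\langle p,Q(v)\rangle$. The following form of this term remains useful when $u$ is very large.

**Lemma 1 (Quadratic model).** *Let $p$ be a costate and let $v=w-\dot\phi$, where $w,\phi\in C_c^\infty(0,T)$. Put $f(t)=w(t)B_t+\phi(t)C_t$ and $r(t)=\langle p,[B,C]_t\rangle$. Then $L(v)=\int f$ and*

$$
2\langle p,Q(v)\rangle=q(w,\phi):=\iint_{s<t}\omega_p(f(t),f(s))\,ds\,dt+\int r\phi^2\,dt.\tag{3}
$$

*Moreover, $(1+|u|)\,|r|\le\Lambda$ almost everywhere.*

The proof is in Appendix B.1.

**Signed pulses.** To see how signs help, imagine that the curves $B_t$ and $C_t$ keep returning to two matrices $X$ and $Y$. Apply $m$ pulses of mass $1/m$ at visits to $X$, and then $m$ at visits to $Y$. Then repeat both blocks with the opposite sign. The terms compare as follows.

- The linear term is $X+Y-X-Y=0$.
- The double integral in (3) is $-2\omega_p(X,Y)$. Exchanging $X$ and $Y$ reverses its sign.
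- The last term in (3), whose sign we cannot choose, has $4m$ contributions of order $m^{-2}$. It is therefore $O(1/m)$.

As in Bai and Lee (2020), the signs remove the linear term and the width removes the unwanted part of the Hessian. Their quadratic term is diagonal in the neurons, so independent signs preserve it. Ours couples different pulses, so we assign signs in blocks.

### 3.1 Systems with an expressive quadratic model

The construction needs $\omega_p(X,Y)\neq0$. We ensure this with the following assumption.

**Assumption A (Quadratic spanning).**

(a) The span of $B$ and $\{\operatorname{ad}_B^jC:j\ge0\}$ is not deficient.

(b) For every real-analytic control on an open interval, and every $SU(N)$-valued solution of $\dot U=(A+uB)U$ there, the span of $\{B_t\}$ is not deficient.

Part (a) is the analogue of (b) for an infinitely strong field. For $N=2$ both hold whenever $C\ne0$, since $B$, $C$ and $[B,C]$ then form a basis.

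## 4 Optimization

We now show that Assumption A rules out traps at long durations.

### 4.1 Landscape of the quadratic model

Call $(A,B)$ *$\kappa$-regular* if, for every $u\in L^1[0,1]$ and every costate $p$ of $u$, there are

$$
X,Y\in\{B_t,C_t:0\le t\le1\}\quad\text{with}\quad\omega_p(X,Y)\ge\kappa.
$$

**Lemma 2 (From analytic controls to all controls).** *If $(A,B)$ satisfies Assumption A, then there is $\kappa>0$ such that every pair in some neighborhood of $(A,B)$ is $\kappa$-regular.*

The constant $\kappa$ does not depend on the size or regularity of the control. By the pigeonhole principle, a long control has many windows with nearly the same pair $(X,Y)$. The construction of Section 3 then gives the next lemma.

**Lemma 3 (Index of the quadratic model).** *Let $(A,B)$ be $\kappa$-regular with $\kappa>0$. There is $T_0=T_0(N,\kappa,\Lambda)$ with the following property. For every $T\ge T_0$, every $u\in L^1[0,T]$ and every costate $p$, the form $\langle p,Q(\cdot)\rangle$ is negative definite on some $n$-dimensional subspace of $C_c^\infty(0,T)$.*

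The two lemmas are proved in Appendices B.2 and B.3.

### 4.2 Landscape of the control objective

**Theorem 4 (No traps at long durations).** *Let $(A,B)$ be $\kappa$-regular with $\kappa>0$, and let $T\ge T_0(N,\kappa,\Lambda)$.*

1. *The map $U_T$ is open at every $u\in L^1[0,T]$.*
2. *For every standard objective, each local maximum of $J$ is a global maximum.*
3. *Let $\Phi$ be smooth. If $u$ is a critical point of $J$ and $U_T(u)$ is not a critical point of $\Phi$, then the Hessian of $J$ at $u$ takes both signs.*

Part 3 says that all additional critical points created by singular controls are strict saddles. The threshold $T_0$ is the same for all initial states, observables and target gates. The proof is in Appendix B.4.

## 5 Expressivity and Genericity

It remains to verify Assumption A. Part (b) concerns infinitely many controls, while we have only finitely many matrix entries to perturb.

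### 5.1 Expressivity of the quadratic model

Work in a basis where $B$ is diagonal, and write

$$
A=D+\epsilon A',\qquad C'=[B,A']=(c_{jk}).
$$

Here $D\in\mathfrak g$ is diagonal, $A'\in\mathfrak g$ has zero diagonal, and $\epsilon$ is real. For $j<N$ put $\delta_j=D_{jj}-D_{NN}$ and $\beta_j=B_{jj}-B_{NN}$.

**Theorem 5 (A sufficient condition for quadratic spanning).** *Assumption A holds if*

1. *$c_{jk}\ne0$ for all $j\ne k$;*
2. *the $2N-2$ numbers $\delta_j,\beta_j$ are algebraically independent over $k_0=\mathbb Q(|c_{jk}|^2:j\ne k)$;*
3. *$\epsilon$ is transcendental over the field generated by the entries of $B$, $D$ and $C'$.*

**Proof sketch.** A control violating (b) gives a moving deficient subspace. Since $\epsilon$ is transcendental, we can specialize this subspace to $\epsilon=0$, where the drift and the control commute. The propagator then moves in a torus, and Ax's theorem shows that its Zariski closure has codimension at most one. A second degeneration leaves a single resonance among the transition frequencies, which we exclude by linear algebra. The full proof is in Appendices C.1–C.3.

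### 5.2 Generic systems are trap-free

Our main result follows by combining Lemma 2 with Theorems 4 and 5.

**Theorem 6 (The trap-free hypothesis holds generically).** *For every $N\ge2$ there is an open set $\mathcal G$ of Hermitian pairs $(H_0,V)$ with the following properties.*

1. *$\mathcal G$ contains Lebesgue almost every Hermitian pair and almost every real symmetric pair.*
2. *Each pair in $\mathcal G$ has a finite $T_0$ such that the conclusions of Theorem 4 hold for all $T\ge T_0$. In particular, no standard objective has a trap.*

The proof is in Appendix C.4.

## 6 Traps in non-generic systems

One might hope that Theorem 6 extends to all controllable systems. It does not. Consider the equally spaced ladder

$$
H_0=\begin{pmatrix}0&0&0&0\\0&1&0&0\\0&0&2&0\\0&0&0&3\end{pmatrix},\qquad V=\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&0\end{pmatrix}.\tag{4}
$$

**Theorem 7 (Traps at every large duration).** *The system (4) is controllable. For every $T>0$ there are $c>0$ and a unitary $G$ such that $u\equiv c$ is a strict local maximum of $|\operatorname{tr}(G^*U_T(u))|^2$ in the $L^1$ norm, with value less than $16$. For all sufficiently large $T$, the global maximum is $16$.*

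At $c=0$ the three transitions of the ladder have the same frequency, and their contributions to $\langle p,Q\rangle$ can cancel exactly. A small static field splits the frequencies by order $c$. When $c$ is small in terms of $T$, the splitting is not resolved, and the remaining quadratic term has a fixed sign on $\ker L$. The proof is in Appendix D.

## 7 Conclusion

We showed that a generic closed quantum system with one unconstrained control field has no traps at long durations, and that controllability alone does not guarantee this. Singular controls never disappear, but signed pulses spread over many windows let the quadratic term supply the directions that the linear term misses.

Several questions remain. Our $T_0$ comes from compactness and the pigeonhole principle, and we do not know how it compares with the time needed for controllability. We give no convergence rate for gradient ascent, and we do not treat amplitude constraints. The target in Theorem 7 depends on $T$, and it would be interesting to know whether it can be fixed.

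## References

- A. Agrachev and Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.
- A. Agrachev and A. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 13, 1996.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
- Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.
- K. Beauchard and M. Morancey. Local controllability of 1D Schrödinger equations with bilinear control and minimal time. *Math. Control Relat. Fields* 4, 2014.
- Y. Chitour, F. Jean and E. Trélat. Singular trajectories of control-affine systems. *SIAM J. Control Optim.* 47, 2008.
- J.-M. Coron and E. Crépeau. Exact boundary controllability of a nonlinear KdV equation with critical lengths. *J. Eur. Math. Soc.* 6, 2004.
- P. de Fouquieres and S. Schirmer. A closer look at quantum control landscapes and their implication for control optimization. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 16, 2013.
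- B. S. Goh. The second variation for the singular Bolza problem. *SIAM J. Control* 4, 1966.
- V. Jurdjevic and H. Sussmann. Control systems on Lie groups. *J. Differential Equations* 12, 1972.
- A. Pechen and N. Il'in. Trap-free manipulation in the Landau–Zener system. *Phys. Rev. A* 86, 2012.
- A. Pechen and N. Il'in. Coherent control of a qubit is trap-free. *Proc. Steklov Inst. Math.* 285, 2014.
- A. Pechen and D. Tannor. Are there traps in quantum control landscapes? *Phys. Rev. Lett.* 106, 2011.
- H. Rabitz, M. Hsieh and C. Rosenthal. Quantum optimally controlled transition landscapes. *Science* 303, 2004.
- B. Russell, H. Rabitz and R.-B. Wu. Control landscapes are almost always trap free: a geometric assessment. *J. Phys. A* 50, 2017.
- B. Volkov and A. Pechen. Higher-order traps for some strongly degenerate quantum control systems. *Russian Math. Surveys* 78, 2023.
- R.-B. Wu, R. Long, J. Dominy, T.-S. Ho and H. Rabitz. Singularities of quantum control landscapes. *Phys. Rev. A* 86, 2012.
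- D. Zhdanov. Comment on "Control landscapes are almost always trap free: a geometric assessment". *J. Phys. A* 51, 2018.

## Appendix A. Technical tools

**Theorem A.1 (Agrachev and Sachkov, 2004, Theorem 20.3).** *Let $\mathcal F$ be a smooth map from a neighborhood of $0$ in a Banach space to $\mathbb R^n$, and let $D\mathcal F(0)$ have corank $d\ge1$. Suppose that for every nonzero $p\perp\operatorname{im}D\mathcal F(0)$, the form $\langle p,D^2\mathcal F(0)[v,v]\rangle$ is negative definite on some $d$-dimensional subspace of $\ker D\mathcal F(0)$. Then $\mathcal F$ maps every neighborhood of $0$ onto a neighborhood of $\mathcal F(0)$.*

**Theorem A.2 (Ax, 1971, Theorem 3).** *Let $(F,\partial)$ be a differential field of characteristic zero with field of constants $K$. Let $d\ge1$, and let $y_1,\dots,y_d\in F$ and $z_1,\dots,z_d\in F^\times$ satisfy $\partial z_j=z_j\,\partial y_j$. If the $y_j$ are linearly independent over $\mathbb Q$ modulo $K$, then $\operatorname{trdeg}_KK(y,z)\ge d+1$.*

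**Theorem A.3 (Jurdjevic and Sussmann, 1972).** *If $A$ and $B$ generate $\mathfrak{su}(N)$, then $U_T$ maps onto $SU(N)$ for all sufficiently large $T$.*

The last tool is well known, and we include its short proof.

**Lemma A.4.** *Every local maximum of a standard objective on $SU(N)$ is global.*

*Proof.* Both objectives are invariant under global phases, so we may work on $U(N)$.

At a local maximum of the first objective, $\sigma=U\rho U^*$ commutes with $O$. In a common eigenbasis, rotating the $(j,k)$ plane by an angle $\alpha$ changes the objective by $-(\sigma_j-\sigma_k)(o_j-o_k)\sin^2\alpha$. Hence the two lists of eigenvalues are similarly ordered. By von Neumann's trace inequality, this is the global maximum.

For the second objective, choose the phase so that $\operatorname{tr}(G^*U)\ge0$. Then $G^*U$ is a local maximum of $\operatorname{Re}\operatorname{tr}$ on $U(N)$. Varying its eigenvalues one at a time gives $G^*U=I$. ∎

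## Appendix B. Proofs for Sections 3 and 4

### B.1 Proof of Lemma 1

Let $\zeta(t)=\int_0^tf$. Integration by parts gives $\int_0^tv(s)B_s\,ds=\zeta(t)-\phi(t)B_t$. Hence $L(v)=\zeta(T)$ and

$$
2Q(v)=\int(w-\dot\phi)[B_t,\zeta]=\int\Big(w[B_t,\zeta]+\phi[C_t,\zeta]+\phi[B_t,f]\Big)=\int[f,\zeta]+\int\phi^2[B,C]_t.
$$

This proves (3). Differentiating $\langle p,B_t\rangle=0$ twice gives $ur=-\langle p,[A,C]_t\rangle$ almost everywhere. Therefore $(1+|u|)|r|\le|[B,C]|+|[A,C]|\le\Lambda$. ∎

### B.2 Proof of Lemma 2

Suppose the lemma fails. Then there are pairs $(A^i,B^i)\to(A,B)$, controls $u^i$ and costates $p^i$ such that the compact sets $\Gamma^i=\{B^i_t,C^i_t:0\le t\le1\}$ satisfy

$$
\max_{X,Y\in\Gamma^i}|\omega_{p^i}(X,Y)|\to0.
$$

Note also that $p^i\perp\Gamma^i$. We pass to subsequences freely. Assume that $p^i\to p$ and that $\Gamma^i\to\Gamma$ in the Hausdorff metric. Let $W=\operatorname{span}\Gamma$. The unit vector $p$ is orthogonal to $W+[W,W]$, so $W$ is deficient.

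Set $\theta^i(t)=\int_0^tu^i$ and write $U^i_t=e^{\theta^i(t)B^i}g^i_t$. Then

$$
\dot g^i=e^{-\theta^iB^i}A^ie^{\theta^iB^i}g^i.\tag{5}
$$

The $g^i$ are uniformly Lipschitz, so we may assume that $g^i\to g$ uniformly.

**The functions $\theta^i$ are equicontinuous.** Otherwise there are $\eta\ne0$ and intervals $[s_i,t_i]$, with lengths tending to zero, such that $\theta^i(t_i)-\theta^i(s_i)=\eta$. Assume that $U^i_{s_i}\to R$. For each $\vartheta$ between $0$ and $\eta$, choose $\tau_i\in[s_i,t_i]$ with $\theta^i(\tau_i)-\theta^i(s_i)=\vartheta$. The Lipschitz bound on $g^i$ gives $U^i_{\tau_i}\to e^{\vartheta B}R$.

It follows that $RWR^{-1}$ contains $B$ and $e^{-\vartheta B}Ce^{\vartheta B}$ for all these $\vartheta$. Differentiating in $\vartheta$ shows that it contains every $\operatorname{ad}_B^jC$. This contradicts (a).

**The limit is analytic on a subinterval.** By the Arzelà–Ascoli theorem, we may assume that $\theta^i\to\theta$ uniformly. The limit $g$ is $C^1$ and solves (5) with the superscripts removed. Define

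$$
\Psi_j(g,\theta)=g^{-1}e^{-\theta B}(\operatorname{ad}_B^jC)\,e^{\theta B}g,\qquad\text{so that}\qquad\partial_\theta\Psi_j=-\Psi_{j+1}.
$$

Both $g_t^{-1}Bg_t$ and $\Psi_0(g_t,\theta(t))$ lie in $W$ for all $t$. By (a), there is a least $j\ge1$ such that $\Psi_j(g_{t_0},\theta(t_0))\notin W$ for some $t_0\in(0,1)$. Choose $\lambda\perp W$ that is not orthogonal to this matrix.

The analytic function $\langle\lambda,\Psi_{j-1}\rangle$ vanishes along the path, and its $\theta$-derivative is nonzero at time $t_0$. By the implicit function theorem, $\theta(t)=\Theta(g_t)$ near $t_0$ for an analytic function $\Theta$. Thus $g$ solves an analytic autonomous equation near $t_0$, and $u=\dot\theta$ is analytic there.

The path $U=e^{\theta B}g$ solves $\dot U=(A+uB)U$ on this interval and has $B_t\in W$. This contradicts (b). ∎

### B.3 Proof of Lemma 3

Set

$$
\delta=\frac{\kappa}{128n\Lambda},\qquad h=\min\{1,\delta/\Lambda\},\qquad m=\Big\lceil\frac{16\Lambda}{\kappa h}\Big\rceil.
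$$

Partition the ball of radius $\Lambda$ in $\mathfrak g$ into $M$ cells of diameter at most $\delta$, and let $T_0=4mnM^2$.

**Selecting windows.** On a window $[j-1,j]$, the shifted control has costate $U_{j-1}pU_{j-1}^{-1}$. By regularity, the curves $B_t,C_t$ therefore take values $X_j,Y_j$ in this window with $\omega_p(X_j,Y_j)\ge\kappa$.

At least $4mn$ windows give the same ordered pair of cells. Select $4mn$ of them, and let $(X,Y)$ be the pair from the first. In every selected window, $|X_j-X|\le\delta$ and $|Y_j-Y|\le\delta$.

**Building pulses.** In a selected window, choose an interval $I$ that contains the time at which $X_j$ is attained and has $\int_I(1+|u|)=h$. Let $\chi$ be the probability density proportional to $\min\{1+|u|,R\}\mathbf 1_I$, where $R$ is so large that the normalizing integral is at least $h/2$. Then $\chi$ is bounded and $\chi\le2(1+|u|)/h$. By Lemma 1,

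$$
\int|r|\chi^2\le2\Lambda/h.\tag{6}
$$

The *$X$-pulse* of the window is $(w,\phi)=(\chi,0)$ if $X_j$ came from the curve $B_t$, and $(0,\chi)$ if it came from $C_t$. By the speed bound, that curve stays within $2\delta$ of $X$ on $I$. Define the $Y$-pulse in the same way.

Split the selected windows, in time order, into $n$ groups of $4m$. In group $i$, take $m$ $X$-pulses, then $m$ $Y$-pulses, then $m$ negated $X$-pulses, and then $m$ negated $Y$-pulses, using one pulse per window. Let $\psi_i$ be their sum divided by $m$.

**Bounding the form.** Let $(w,\phi)=\sum_ia_i\psi_i$ with $\sum_ia_i^2=1$. Define $\tilde f$ from $f$ by replacing the curve on each pulse with the corresponding matrix $X$ or $Y$.

The integral of $\tilde f$ over each group is zero. Since the groups are ordered in time, different groups contribute no cross terms to the double integral. Within a group, the four blocks integrate to $a_iX$, $a_iY$, $-a_iX$ and $-a_iY$. Hence

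$$
\iint_{s<t}\omega_p(\tilde f(t),\tilde f(s))=-2\omega_p(X,Y)\le-2\kappa.
$$

We have $|\omega_p(X',Y')|\le2|X'||Y'|$ and $\int(|w|+|\phi|)\le4\sqrt n$. Replacing $\tilde f$ by $f$ therefore changes the double integral by at most $\frac12\cdot8\delta\Lambda\cdot16n=\kappa/2$. By (6),

$$
\int|r|\phi^2\le\frac{4m}{m^2}\cdot\frac{2\Lambda}h\le\frac\kappa2.
$$

Thus $q(w,\phi)\le-\kappa$.

The form $q$ is continuous on $L^2\times L^2$. We may therefore replace the $\psi_i$ by nearby pairs in $C_c^\infty(0,T)^2$ and keep negative definiteness. By (3), the map $(w,\phi)\mapsto w-\dot\phi$ is injective on their span, and its image is the required subspace. ∎

### B.4 Proof of Theorem 4

Let $\mathcal F(v)$ be the left side of (1). It is smooth near $0$ in $L^\infty$, with $D\mathcal F(0)=L$ and $D^2\mathcal F(0)[v,v]=2Q(v)$. If $L$ is onto, openness follows from the inverse function theorem.

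Otherwise, let $d\geq 1$ be the corank of $L$. For each costate, the subspace from Lemma 3 meets $\ker L$ in dimension at least $n-\operatorname{rank}L=d$. Theorem A.1 gives part 1.

By part 1, if $u$ is a local maximum of $J$, then $U_T(u)$ is a local maximum of $\Phi$. Lemma A.4 gives part 2.

For part 3, let $p\ne0$ be the gradient of $X\mapsto\Phi(U_T(u)e^X)$ at zero. Since $u$ is critical, both $p/|p|$ and $-p/|p|$ are costates. On $\ker L$ the Hessian of $J$ equals $2\langle p,Q\rangle$. This takes both signs by the dimension count above. ∎

## Appendix C. Proofs for Section 5

Let $\Pi=\{\alpha\in\mathbb Z^N:\sum_j\alpha_j=0\}$. For a *root* $\alpha=e_j-e_k$, write $E_\alpha$ for the matrix unit $E_{jk}$, and set $c_\alpha=c_{jk}$. We identify vectors with diagonal matrices, so that $[E_\alpha,E_{-\alpha}]=\alpha$.

Assume the hypotheses of Theorem 5. The eigenvalues of $\operatorname{ad}_B$ on the $E_\alpha$ are distinct, and every $c_\alpha$ is nonzero. Hence the matrices $\operatorname{ad}_B^jC'$ span all the $E_\alpha$ over $\mathbb C$. Their brackets span the traceless diagonal matrices. Since $C=\epsilon C'$, this proves (a).

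Suppose now that (b) fails for some analytic control $u$. We derive a contradiction in three steps.

### C.1 Specializing to commuting generators

Let $k\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $B$, $D$ and $C'$. It contains the entries of $A'$, and $\epsilon$ is transcendental over it.

**Lemma C.1.** *There exist a field $F_0\supset k$ with a $k$-linear derivation $\partial$, possibly zero, elements $a,b\in F_0$ not both zero, and a deficient subspace $\overline W\subset\mathfrak{sl}_N(F_0)$. This subspace contains $B$ and $C'$, and it is stable under*

$$
X\mapsto\partial X-[aD+bB,X].
$$

*Proof.* Let $W$ be the complex span of $\{B_t\}$. Let $\mathcal M$ be the fraction field of the complex-valued analytic functions on the interval. The $\mathcal M$-span $\mathcal W$ of $U_tWU_t^{-1}$ is deficient and is stable under

$$
\nabla X=\dot X-[A+uB,X].
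$$

It contains $B$ and $\nabla B=\epsilon C'$.

Fix a rational basis $(\mathsf e_i)$ of $\mathfrak{sl}_N$. In a standard chart of the Grassmannian, $\mathcal W$ has a basis

$$
X_i=\mathsf e_i+\sum_{j\notin I}x_{ij}\mathsf e_j,\qquad i\in I.
$$

The coefficients of any element of $\mathcal W$ in this basis are its $I$-coordinates. Applying this observation to $\nabla X_i$ gives

$$
\dot x_{ij}=R_{ij}(x)+u\,S_{ij}(x),\tag{7}
$$

where $R_{ij}$ and $S_{ij}$ are polynomials over $k[\epsilon]$. Let $F=k(\epsilon,x)\subset\mathcal M$. This field does not depend on the chart.

**The field $F$ is closed under differentiation.** By (a), there is a least $j\ge1$ with $\operatorname{ad}_B^jC'\notin\mathcal W$. The constant matrix $X=\operatorname{ad}_B^{j-1}C'$ lies in $\mathcal W$, so $[A,X]+u[B,X]\in\mathcal W$. Apply a functional with coefficients in $F$ that vanishes on $\mathcal W$ but not on $[B,X]$. This shows that $u\in F$, and the claim follows from (7).

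**Choosing a valuation.** Let $\mathcal Y\subset\mathbb A^1_k\times\mathrm{Gr}_k$ be the irreducible variety with generic point $(\epsilon,\mathcal W)$. Its function field is $F$. Its projection to $\mathbb A^1$ is proper and dominant, hence onto. Therefore $\epsilon$ vanishes along a prime divisor of the normalization of $\mathcal Y$.

Let $\mathcal O$ be the local ring of this divisor. It is a discrete valuation ring, with uniformizer $\pi$ and residue field $F_0$. Choose a chart that meets the image of the divisor. Then all $x_{ij}$ lie in $\mathcal O$. Since normalization is finite, $F_0$ is algebraic over the field generated over $k$ by their residues.

Put $(\tilde a,\tilde b)=(1,u)$ if $u\in\mathcal O$, and $(\tilde a,\tilde b)=(1/u,1)$ otherwise. By (7), the derivation $\partial'=\tilde a\,d/dt$ maps every $x_{ij}$ into $\mathcal O$.

**The derivation descends to $F_0$.** The ring $\mathcal O$ is a localization of a finitely generated $k$-algebra. Hence there is a least $e\ge0$ such that $\partial''=\pi^e\partial'$ maps $\mathcal O$ into itself.

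Write $\epsilon=\xi\pi^s$, with $\xi$ a unit and $s\ge1$. From $\partial''\epsilon=0$ we get

$$
\frac{\partial''\pi}\pi=-\frac{\partial''\xi}{s\,\xi}\in\mathcal O.
$$

So $\partial''$ preserves $\pi\mathcal O$ and induces a derivation of $F_0$.

If $e>0$, the induced derivation kills $k$ and the residues of all the $x_{ij}$. It then vanishes on the algebraic extension $F_0$. This means that $\partial''\mathcal O\subset\pi\mathcal O$, contrary to the choice of $e$. Hence $e=0$.

Let $\partial$ be the induced derivation, and let $a,b$ be the residues of $\tilde a,\tilde b$. Let $\overline W$ be spanned by the residues of the $X_i$. It is deficient, because the relevant minors still vanish. It contains the residue of every element of $\mathcal W\cap\mathfrak{sl}_N(\mathcal O)$, in particular those of $B$, $C'$ and $\tilde a\nabla X_i$. Since $A$ reduces to $D$, the lemma follows. ∎

### C.2 All relations have a common factor

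**Lemma C.2.** *There exist a field $K\supset k$, a deficient subspace $W_0\subset\mathfrak{sl}_N(K)$ containing $B$, and a Laurent polynomial $P\in K[\Pi]$ with at least two terms, such that $P$ divides*

$$
f_\lambda(Z)=\lambda(ZC'Z^{-1})=\sum_\alpha c_\alpha\lambda(E_\alpha)Z^\alpha
$$

*for every functional $\lambda$ that vanishes on $W_0$. Here $Z$ denotes an invertible diagonal matrix.*

*Proof.* Adjoin indeterminates $\tau,\theta,z_1,\dots,z_{N-1}$ to $F_0$. Put $y_j=-(\delta_j\tau+\beta_j\theta)$, and extend $\partial$ by

$$
\partial\tau=a,\qquad\partial\theta=b,\qquad\partial z_j=z_j\,\partial y_j.
$$

Let $K$ be the field of constants, and let $z=\operatorname{diag}(z_1,\dots,z_{N-1},1)$. We have

$$
\partial(zXz^{-1})=z\big(\partial X-[aD+bB,X]\big)z^{-1}.
$$

So the span of $z\overline Wz^{-1}$ over the enlarged field is stable under $\partial$. The derivatives of its chart basis lie in it and have zero $I$-coordinates, so they vanish. This span is therefore the scalar extension of a subspace $W_0$ over $K$. The subspace $W_0$ is deficient and contains $B$, and $f_\lambda(z)=0$ whenever $\lambda$ vanishes on $W_0$.

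We claim that $\operatorname{trdeg}_KK(z)\ge N-2$. This is trivial for $N=2$, so let $N\ge3$. A rational relation $\mu$ among the $y_j$ modulo $K$ satisfies

$$
(\mu\cdot\delta)\,a+(\mu\cdot\beta)\,b=0.
$$

Two independent relations would give $(\mu\cdot\delta)(\mu'\cdot\beta)=(\mu'\cdot\delta)(\mu\cdot\beta)$, which contradicts algebraic independence. Two cases remain.

- If there is no relation, Theorem A.2 gives $\operatorname{trdeg}_KK(y,z)\ge N$, while $\operatorname{trdeg}_KK(y)\le2$.
- If there is one, then $(\mu\cdot\delta)\tau+(\mu\cdot\beta)\theta\in K$, so $\operatorname{trdeg}_KK(y)\le1$. Theorem A.2, applied to $N-2$ of the $y_j$, gives $\operatorname{trdeg}_KK(y,z)\ge N-1$.

The claim holds in both cases. Thus the prime ideal of $z$ in $K[\Pi]$ has height at most one. This ring is factorial, so the ideal is principal. Take $P$ to be its generator, or any binomial if the ideal is zero. ∎

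### C.3 Proof of Theorem 5

Extend scalars so that $K$ is algebraically closed.

**Reducing to one resonance.** Choose $\nu\in\mathbb Z^N$ such that $\alpha\mapsto\nu\cdot\alpha$ is maximized on the Newton polytope of $P$ exactly along an edge. If the polytope is a segment, take $\nu=0$. The top-degree part of $P$ then has the form $Z^{\alpha_0}g(Z^\gamma)$, where $\gamma\in\Pi$ is primitive and $g$ is a polynomial with a nonzero root $\xi$.

Grade $\mathfrak{sl}_N$ by giving $E_\alpha$ degree $\nu\cdot\alpha$ and the diagonal degree zero. Let $W_1$ be the span of the lowest-degree parts of the elements of $W_0$. It is the limit of $s^\nu W_0s^{-\nu}$ as $s\to0$, where $s^\nu=\operatorname{diag}(s^{\nu_j})$. So $W_1$ is deficient and contains $B$.

The annihilator of $W_1$ is spanned by the top-degree parts $\lambda_{\rm top}$ of the functionals $\lambda$ that vanish on $W_0$. Indeed, these parts vanish on $W_1$, and the dimensions agree. Each $f_{\lambda_{\rm top}}$ is either zero or the top-degree part of $f_\lambda$. By Lemma C.2, it is divisible by $Z^\gamma-\xi$.

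Consequently $ZC'Z^{-1}\in W_1$ whenever $Z^\gamma=\xi$. After conjugating $W_1$ by a diagonal matrix, we may assume that $\xi=1$. The characters of the torus $\{Z^\gamma=1\}$ are linearly independent. Therefore

$$
C_S=\sum_{\alpha\in S}c_\alpha E_\alpha\in W_1
$$

for every class $S$ of roots modulo $\mathbb Z\gamma$.

**One resonance cannot cause deficiency.** Let $\mathcal R=W_1+[W_1,W_1]$. A class $S$ lies on a line, and all roots lie on a sphere, so $|S|\le2$. The eigenvalues of $\operatorname{ad}_B$ on the $E_\alpha$ are distinct, so $C_S$ and $[B,C_S]$ span $\{E_\alpha:\alpha\in S\}$. Thus $\mathcal R$ contains every $E_\alpha$.

It follows that $\mathcal R$ also contains the diagonal part of $[C_S,C_{-S}]$, which is

$$
\sum_{\alpha\in S}c_\alpha c_{-\alpha}\,\alpha=-\sum_{\alpha\in S}|c_\alpha|^2\alpha.
$$

Modulo $\gamma$, this is a nonzero multiple of each root in $S$. These vectors therefore span a subspace of codimension at most one in the traceless diagonal matrices, and that subspace is defined over $k_0$.

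By hypothesis 2, $B$ lies in no hyperplane of the traceless diagonal matrices defined over $k_0$. Since $B\in\mathcal R$, we conclude that $\mathcal R=\mathfrak{sl}_N(K)$. This contradicts the deficiency of $W_1$ and proves (b). ∎

### C.4 Proof of Theorem 6

Let $\mathcal G$ be the interior of the set of pairs that are $\kappa$-regular for some $\kappa>0$. It is invariant under simultaneous unitary conjugation, and Theorem 4 gives part 2. By Lemma 2, it contains every pair satisfying the hypotheses of Theorem 5.

Those hypotheses hold for almost every $(B,D,C',\epsilon)$. Hypothesis 1 excludes a null set of $C'$. For fixed $C'$, hypothesis 2 excludes countably many proper algebraic sets of $(B,D)$. Hypothesis 3 then excludes countably many $\epsilon$.

By Fubini's theorem, we can fix $\epsilon\ne0$ such that the hypotheses hold for almost every $(B,D,C')$. When $B$ has distinct eigenvalues, $(D,C')\mapsto A$ is a linear isomorphism. Thus for almost every diagonal $B$, almost every $A$ gives a pair in $\mathcal G$. Under Lebesgue measure the eigenvalues of $V$ have a density, and conjugation preserves Lebesgue measure in $H_0$. Hence $\mathcal G$ has full measure.

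For real symmetric pairs the same argument applies, with $C'$ real antisymmetric and with orthogonal conjugation. ∎

## Appendix D. Proof of Theorem 7

**Controllability.** Remove the traces in (4). The complex Lie algebra generated by $H_0$ and $V$ contains the components of $V$ in the eigenspaces of $\operatorname{ad}_{H_0}$. These are $E_{11}-I/4$, the matrix $S=E_{12}+E_{23}+E_{34}$, and $S^\top$.

Since $[E_{11},S]=E_{12}$ and $[E_{1j},S]=E_{1,j+1}$ for $j=2,3$, the algebra contains $E_{1j}$ for all $j\ge2$. It contains their transposes for the same reason, so it is $\mathfrak{sl}_4$. By Theorem A.3, the maximum of any gate objective is $16$ for large $T$.

From now on $T$ is fixed. Implied constants may depend on $T$, but not on $v$ or on small $c$. For a perturbation $v$, put

$$
\theta(t)=\int_0^tv,\qquad z(t)=\int_0^te^{is}v(s)\,ds,\qquad\|v\|_*^2=\|\theta\|_2^2+\theta(T)^2.
$$

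**Choosing the costate.** For small $c$, the matrix $H_0+cV$ has simple eigenvalues $\lambda_j$ and a real orthonormal eigenbasis, all analytic in $c$. Let $V_{jk}$ be the entries of $V$ in this basis, and let $\lambda_{jk}=\lambda_j-\lambda_k$. First-order perturbation theory gives

$$
\lambda_{21}=1-c+O(c^2),\qquad\lambda_{32},\lambda_{43}=1+O(c^2),\qquad V_{jk}=O(c)\ \text{ for }|j-k|\ge2.
$$

Consider the linear equations

$$
\sum_jP_j=0,\qquad\sum_jP_jV_{jj}=0,\qquad\sum_{j=1}^3(P_{j+1}-P_j)V_{j+1,j}^2=0.\tag{8}
$$

At $c=0$ they have rank three and are solved by $(0,-1,1,0)$. This solution extends analytically to small $c$. Let $P=\operatorname{diag}(P_j)$ and $p=-iP$.

For $u\equiv c$ we have $(B_t)_{jk}=-ie^{i\lambda_{jk}t}V_{jk}$. Hence $\langle p,L(v)\rangle=0$ and

$$
\langle p,Q(v)\rangle=\iint_{s<t}v(t)v(s)\,k_c(t-s),\qquad k_c(\tau)=\sum_{j>k}(P_j-P_k)V_{jk}^2\sin(\lambda_{jk}\tau).
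$$

By the last equation in (8), $k_c(\tau)=c\,\tau\cos\tau+e(\tau)$, where $e(0)=0$ and $\|e\|_{C^2[0,T]}=O(c^2)$.

**The sign of the quadratic term.** Integrating by parts once in each variable shows that $e$ contributes $O(c^2)\|v\|_*^2$. For the main term, write $t-s=\int\mathbf 1_{s<\tau<t}\,d\tau$. This gives

$$
\iint_{s<t}v(t)v(s)(t-s)\cos(t-s)=\int_0^T\operatorname{Re}\big[(z(T)-z(\tau))\overline{z(\tau)}\big]d\tau\le-\frac12\|z\|_2^2+\frac T2|z(T)|^2.
$$

Since $\theta(t)=e^{-it}z(t)+i\int_0^te^{-is}z(s)\,ds$, we have $\|\theta\|_2\le(1+T)\|z\|_2$.

The $(1,1)$ entry of $L(v)$ is $-iV_{11}\theta(T)$. After one integration by parts, the $(2,1)$ entry is $-iV_{21}z(T)+O(c)\|v\|_*$. As $V_{11}\to3/4$ and $V_{21}\to1$, we obtain

$$
|\theta(T)|+|z(T)|=O\big(|L(v)|+c\|v\|_*\big).
$$

We now fix $c>0$ small enough. The preceding estimates give constants $a_1,a_2>0$ such that

$$
\langle p,Q(v)\rangle\le-2a_1\|v\|_*^2+a_2|L(v)|^2\qquad\text{for all }v\in L^1.\tag{9}
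$$

**The remainder.** Let $A_c=A+cB$ and write $U_T(c+v)=e^{\theta(T)B}e^{TA_c}h_T$. As in (5), we have $h_0=I$ and $\dot h_t=\Omega(t,\theta(t))h_t$, where

$$
\Omega(t,\theta)=e^{-tA_c}\big(e^{-\theta B}A_ce^{\theta B}-A_c\big)e^{tA_c}=\theta\,\Omega_1(t)+\theta^2\Omega_2(t)+O(|\theta|^3).
$$

Expand $h_T$ in its Dyson series, and then expand $X=\log(U_T(c)^{-1}U_T(c+v))$. The terms of degree one and two are $O(\|v\|_*)$ and $O(\|v\|_*^2)$. The remainder is $O(\|\theta\|_\infty\|v\|_*^2)$. By uniqueness of Taylor expansions, the first two terms are $L(v)$ and $Q(v)$.

In particular, $|L(v)|^2\le2|X|^2+O(\|v\|_*^4)$. Since $\|\theta\|_\infty\le\|v\|_1$, inequality (9) gives

$$
\langle p,X\rangle\le-a_1\|v\|_*^2+2a_2|X|^2\tag{10}
$$

whenever $\|v\|_1$ is small enough.

**Choosing the target.** For small $\eta>0$, the matrix $M=(I-\eta^2P^2)^{1/2}+i\eta P$ is unitary and has $3<\operatorname{tr}M<4$. Set $G=U_T(c)M^*$, so that $G^*U_T(c+v)=Me^X$. Since $X$ is traceless and anti-Hermitian,

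$$
\operatorname{Re}\operatorname{tr}(Me^X)=\operatorname{tr}M+\eta\langle p,X\rangle-\tfrac12|X|^2+O(\eta|X|^2+|X|^3),
$$

$$
\operatorname{Im}\operatorname{tr}(Me^X)=O(\eta|X|+|X|^3).
$$

For small $\eta$ and $|X|$, it follows that

$$
|\operatorname{tr}(Me^X)|\le\operatorname{tr}M+\eta\langle p,X\rangle-\tfrac14|X|^2.
$$

Take also $\eta\le1/(8a_2)$. Then (10) gives

$$
|\operatorname{tr}(G^*U_T(c+v))|\le\operatorname{tr}M-\eta a_1\|v\|_*^2
$$

for all $v$ with sufficiently small $L^1$ norm. Thus $u\equiv c$ is a strict local maximum, and its value is $(\operatorname{tr}M)^2<16$. ∎
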